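# Exact Worst-Case Performance of Recursive Partially Adaptive Optimization for Generation Expansion Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

A partially adaptive (PA) model of stochastic capacity expansion lets investment respond to uncertainty for $\mu$ periods and then fixes all remaining investments. Zou, Ahmed and Sun proposed to approximate the multi-stage problem by solving such a model at every node of the scenario tree and keeping only its first decision. We determine the approximation ratio of this algorithm. We assume that costs are nonnegative, that extra capacity never raises operating costs, and that investment costs are discounted at a rate $r>0$ and do not rise in expectation before discounting. The worst-case ratio over all horizons, trees and numbers of technologies is then exactly $(1+1/r)(1+1/(\mu r))$. The ratio is finite, although the PA model alone has no finite ratio, but it does not tend to one as $\mu$ grows. For a single technology with convex operating costs, the exact ratio is $1/(1-(1+r)^{-\mu})$. For many technologies, convergence is restored by re-solving less often. Following each PA plan for a suitable random number of periods gives the exact expected ratio $(\mu r+1)/(\mu r-1+(1+r)^{-\mu})$. No rule that follows each plan for at most $\mu$ periods has a ratio below $(1+1/(\mu r))^2$, so the leading error term $2/(\mu r)$ is optimal among these rules.

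**Keywords:** generation expansion planning, multi-stage stochastic optimization, rolling horizon, approximation ratio

## 1 Introduction

Generation expansion planning (GEP) decides when to build power plants, and of which types, while demand and fuel prices are uncertain. A multi-stage stochastic integer program describes this problem well, but it has investment variables at every node of an exponentially large tree. Zou et al. (2018) introduced the partially adaptive (PA) model, which branches the investment decisions only up to a critical time $\mu$. Their Algorithm 1 solves a PA model at each node, keeps the decision at that node, and moves on. With $\mu=2$, it came within about 1.5% of the multi-stage optimum on their test problems. Its analysis was limited to a case with stationary investment costs, identical generation costs and no unmet demand. This leaves two questions. How much can the algorithm lose in general? Does the loss vanish as $\mu$ grows?

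Work on limited adaptivity has mostly compared the optimal values of different models. Huang and Ahmed (2009) bound the gap between two-stage and multi-stage capacity planning, and Zou et al. (2018) extend these bounds to PA models. Basciftci et al. (2024) optimize the times at which decisions are revised. Wang et al. (2026) compare PA models with models that allow a limited number of revisions. Such bounds do not measure the benefit of re-solving. For rolling-horizon policies, Hernández-Lerma and Lasserre (1990) and Siddig et al. (2021) prove additive error bounds when the horizon is truncated and stage costs are bounded. Siddig et al. list the PA model as an alternative to truncation and leave its analysis aside.

The closest multiplicative results concern online optimization with switching costs. Lin et al. (2012) show that, with heterogeneous servers, receding horizon control can lose a factor $1+\kappa$ however far it looks ahead, where $\kappa$ is the ratio of switching to running cost. They also show that averaging fixed-horizon plans of length $\mu$ loses at most $1+\kappa/\mu$. Zhang et al. (2013) and Lin et al. (2020) replace averaging by randomization, and Chen et al. (2016) study intermediate commitment lengths. In control theory, Grüne (2009) derives performance bounds from linear inequalities between consecutive plans, and Grüne et al. (2010) show that longer commitments can improve them. We use these ideas. However, a PA model does not truncate the horizon. It covers every period and scenario, and it is exact on deterministic instances. Its error comes from a tail in which investment cannot adapt, and this tail can both overvalue and undervalue capacity. To our knowledge, no approximation ratio is known for Algorithm 1.

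Our contributions are as follows. All of them assume nonnegative costs, operating costs that do not increase with capacity, and prices whose present value falls in expectation at least at the interest rate $r>0$.

1. We prove that the worst-case ratio of Algorithm 1 is exactly $(1+1/r)(1+1/(\mu r))$. The upper bound allows any horizon, tree and number of technologies, as well as nonconvex operating costs. Its proof turns the optimality of consecutive plans into a binomial average of the costs actually paid. The matching instances are GEP problems with stationary investment costs, in which the number of technologies grows with the horizon. With $\kappa=1/r$, the constant is the product of the two expressions of Lin et al. (2012).

2. For one technology with convex operating costs, we prove that the exact ratio is $1/(1-(1+r)^{-\mu})$. Thus the failure to converge requires several technologies.

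3. We give a randomized variant that solves fewer PA models, and we determine its exact ratio. The ratio is smaller than that of Algorithm 1 for every $\mu\ge2$, and it is $1+(2+o(1))/(\mu r)$ as $\mu r\to\infty$. The constant 2 is optimal among rules that follow each PA plan for at most $\mu$ periods.

Section 2 states the model. Section 3 analyzes Algorithm 1, and Section 4 analyzes the variant. Section 5 compares the guarantees numerically, and Section 6 concludes. The proofs are in the Supplement.

## 2 Model development

### 2.1 Capacity expansion on a scenario tree

Consider a finite scenario tree with $T$ levels and positive node probabilities $p_n$. Let $\mathcal F_t$ denote the information at level $t$, and write $\mathbb E_t$ for the corresponding conditional expectation. The numbers of units built so far form a vector in
$$\mathcal X=\{X\in\mathbb Z_+^{\mathcal I}:X\le u\},$$
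where $\mathcal I$ is the set of technologies. A *plan* is an adapted sequence $0=X_0\le X_1\le\dots\le X_T$ in $\mathcal X$. The multi-stage problem is
$$v^{\rm MS}=\min_X\ \mathbb E\sum_{t=1}^T\Big[a_t^\top(X_t-X_{t-1})+Q_t(X_t)\Big].\tag{2.1}$$
The price vector $a_t$ and the operating cost function $Q_t$ are $\mathcal F_t$-measurable and are expressed in present value. Fix $r>0$, and put
$$\gamma=\frac1{1+r},\qquad \delta=1-\gamma,\qquad\text{so that}\qquad \frac1\delta=1+\frac1r .$$
We make two assumptions throughout.

- **(A1)** $Q_t:\mathcal X\to[0,\infty]$ is nonincreasing, and $Q_t(u)<\infty$.
- **(A2)** $a_t\ge0$ and $\mathbb E_t\,a_{t+1}\le\gamma a_t$ componentwise.

We set $a_t=0$ and $Q_t=0$ for $t>T$, and keep all plans constant after $T$.

The GEP model of Zou et al. (2018) is the case in which $Q_t$ is a dispatch cost:
$$Q_t(X)=\gamma^{t-1}\min_{v,w\ge0}\Big\{\sum_k h_k\Big(\sum_i b_{ik}v_{ik}+qw_k\Big):\ \sum_iv_{ik}+w_k=d_k,\ \ v_{ik}\le n_i^{\max}(u_i^0+X_i)\Big\}.\tag{2.2}$$
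Here $k$ indexes sub-periods. The hours $h_k$, demands $d_k$ and generation costs $b_{ik}$ depend on the node. The constant $q$ is the shortage penalty, $n_i^{\max}$ is the rating of a unit, and $u_i^0$ counts existing units. With nonnegative data, (2.2) satisfies (A1). Investment costs are *stationary* if $a_t=\gamma^{t-1}a_1$, in which case (A2) holds with equality for $t<T$. Assumption (A2) also allows random prices that decline on average.

### 2.2 Partially adaptive models and the recursive algorithm

Fix an integer $\mu\ge1$. At a node of level $t$ with inherited capacity $X_{t-1}$, the *PA model* minimizes the conditional expected cost of periods $t,\dots,T$. It does so over sequences $X_{t-1}=P_{t-1}\le P_t\le\dots\le P_T$ in $\mathcal X$ such that
$$P_s\ \text{ is }\ \mathcal F_{\min\{s,\,t+\mu-1\}}\text{-measurable}.\tag{2.3}$$
We call periods $t,\dots,t+\mu-1$ the *window* and the later periods the *tail*. Operating decisions remain fully adaptive in both.

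**Algorithm 1** (Zou et al. 2018). For $t=1,\dots,T$, solve the PA model at every node of level $t$ and set $X_t=P_t$.

PA models are solved to optimality, and ties are broken arbitrarily. The *worst-case ratio* of an algorithm is the supremum of its expected cost divided by $v^{\rm MS}$. The supremum is taken, for fixed $r$ and $\mu$, over instances that satisfy (A1), (A2) and $v^{\rm MS}>0$.

**Example 1.** Let $T=\mu+1$. The first $\mu$ levels form a path, whose last node has two children. One child, called the *alarm*, has probability $\varepsilon$. There is one available unit, with price $\gamma^{t-1}$ in period $t$. It is required at the alarm and is useless elsewhere. The PA model at the root has value $\gamma^\mu$, whereas $v^{\rm MS}=\varepsilon\gamma^\mu$. So a single PA model has no finite ratio for any $\mu$, and any guarantee must come from re-solving.

## 3 Performance of Algorithm 1

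We first show that the start of an optimal PA plan is inexpensive compared with any adaptive alternative. We then apply this fact to two alternatives: an optimal multi-stage plan, and the PA plan made one period earlier. A weighted sum of the resulting inequalities gives the upper bound, and a family of GEP instances shows that it is tight.

### 3.1 Two comparison inequalities

Let $P^t$ consist of optimal PA plans at all nodes of level $t$, starting from some inherited capacities $X_{t-1}$. Define the planned costs
$$c^t_s=\mathbb E\big[a_s^\top(P^t_s-P^t_{s-1})+Q_s(P^t_s)\big],\qquad s\ge t,$$
and their weighted sums
$$N^t_\ell=\sum_{j=0}^{\ell-1}(1-\gamma^{\ell-j})\,c^t_{t+j},\qquad 0\le\ell\le\mu .$$
The weights have a simple meaning. If the plan would buy a unit later anyway, then buying it early costs only the interest.

**Proposition 1.** *Let $1\le\ell\le\mu$, and let $X_{t-1}=Z_{t-1}\le Z_t\le\dots\le Z_{t+\ell-1}$ be an adapted sequence in $\mathcal X$. Then*
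$$N^t_\ell\le\mathbb E\sum_{s=t}^{t+\ell-1}\big[a_s^\top(Z_s-Z_{s-1})+Q_s(Z_s)\big].$$

Now fix an optimal multi-stage plan $Y$. Let $I_s$ be its expected investment cost in period $s$, and let $C_s$ be its expected total cost in that period. Put $I^{\rm MS}=\sum_sI_s\le v^{\rm MS}$, and define
$$W(t,\ell)=\sum_{s=t}^{t+\ell-1}C_s+\sum_{s<t}\gamma^{t-s}I_s .$$
This bounds the cost of catching up with $Y$ in period $t$ and following it for $\ell$ periods.

**Proposition 2.** *For any inherited capacities and $1\le\ell\le\mu$, we have $N^t_\ell\le W(t,\ell)$. Moreover,*
$$\sum_{t=1}^TW(t,\mu)+\sum_{\ell=1}^{\mu-1}W(1,\ell)\le\mu\,v^{\rm MS}+\frac{I^{\rm MS}}r.\tag{3.1}$$

### 3.2 An upper bound

Let $P^t$ now denote the plans computed by Algorithm 1. Its expected cost in period $t$ is $A_t=c^t_t$, and we set $A_t=0$ for $t>T$. The difficulty is that the other terms of $N^t_\ell$ describe decisions that may never be carried out.

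**Step 1.** We relate these planned costs to costs that are actually paid. Let $B_\ell$ be the number of successes in the first $\ell$ of a sequence of independent trials, each with success probability $\delta$.

**Proposition 3.** *For all $t\ge1$ and $0\le\ell\le\mu$,*
$$N^t_\ell\ge\sum_{j\ge0}\Pr(B_\ell>j)\,A_{t+j}.$$

**Step 2.** We sum these inequalities with weights chosen so that every $A_s$ receives the same coefficient, $\mathbb EB_\mu=\mu\delta$.

**Theorem 1.** *Under (A1) and (A2), the expected cost of Algorithm 1 is at most*
$$\Big(1+\frac1r\Big)\Big(v^{\rm MS}+\frac{I^{\rm MS}}{\mu r}\Big)\ \le\ \Big(1+\frac1r\Big)\Big(1+\frac1{\mu r}\Big)v^{\rm MS}.$$

The proof also covers continuous capacities, provided optimal plans exist. It covers node-dependent critical times as well, provided each is at least $\mu$.

### 3.3 A matching lower bound

The construction uses a rare alarm in the first period of the tail. The alarm convinces the PA model that a certain project will have to be built anyway, so the model starts it at once. One period later the alarm lies inside the window, where it is seen to be negligible. The next alarm then promotes a different project.

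**Projects.** Let $T>\mu$, $J=T-\mu$ and $\bar\beta=1+1/(\mu r)$. Choose numbers
$$\bar\beta>\beta_1>\dots>\beta_J>\frac{\mu}{\mu+\gamma^\mu}\,\bar\beta,\tag{3.2}$$
and put $\beta_0=1$. Project $0$ has dates $D_0=\{1,\dots,T\}$. Project $j\in\{1,\dots,J\}$ has dates $D_j=\{j,\dots,j+\mu\}$. For each $s\in D_j$ there is a technology $(j,s)$, of which at most one unit can be built. Its price in period $t$ is
$$a_t(j,s)=\begin{cases}\beta_j\gamma^{t-s}/\delta,&s=\min D_j,\\ \beta_j\gamma^{t-s},&s>\min D_j.\end{cases}$$
These prices are stationary. Since $\gamma/\delta+1=1/\delta$, induction on $s$ gives
$$\sum_{s'\in D_j,\ s'\le s}a_t(j,s')=\frac{\beta_j}{\delta}\gamma^{t-s},\qquad s\in D_j.\tag{3.3}$$
Project $j$ is *ready for $s$* if $s\in D_j$ and all technologies $(j,s')$ with $s'\le s$ are installed.

**Tree.** The tree has a main path $m_1,\dots,m_T$. Node $m_s$ requires that some project be ready for $s$. For $s=\mu+1,\dots,T$, node $m_{s-1}$ has a second child, an alarm, with conditional probability $\varepsilon$. This alarm requires that project $s-\mu$ be ready for $s$, that is, complete. Each alarm is followed by a path with no requirements.

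**Dispatch data.** Each requirement asks that at least one set in a given family of sets be fully installed. To express it through (2.2), take unit ratings and no existing units. Create one sub-period for each way of selecting one technology from every set in the family. This sub-period has one hour and unit demand. The selected technologies generate in it at cost $0$, and all others at cost $q$. Sub-periods with zero demand can be added to equalize their number within a level.

If some set is fully installed, every selection contains an installed technology, and the operating cost is zero. Otherwise some selection contains none, and the cost is at least $\gamma^{T-1}q$. Let $\Gamma$ be the sum of all period-1 prices. After choosing $\varepsilon$, take $q$ so large that $p_n\gamma^{T-1}q>\Gamma$ at every node. Building everything costs at most $\Gamma$, so all optimal multi-stage and PA plans meet every requirement.

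**Proposition 4.** *The following holds for all sufficiently small $\varepsilon>0$. Let $t\le J$, and suppose that $m_t$ inherits only technologies $(j,s)$ with $j\ge1$ and $s<t$. Then every optimal PA plan at $m_t$ builds exactly the technology $(t,s)$ at $m_s$, for $s=t,\dots,t+\mu-1$.*

The same instance will serve in Section 4, so we state its consequence for more general procedures. A *re-solving rule* solves the PA model at the root, follows the plan for a *block* of between $1$ and $\mu$ periods, solves again, and so on. Block lengths may be random and may depend on the instance and the node. Algorithm 1 uses blocks of length one.

**Proposition 5.** *For every $\eta>0$, the parameters can be chosen so that every re-solving rule has expected cost at least*
$$(1-\eta)\Big(1+\frac1{\mu r}\Big)\frac{J+\bar R/r}{T+1/r}\;v^{\rm MS}.$$
*Here $\bar R$ is the expected number of PA models that the rule solves at the nodes $m_1,\dots,m_J$ when the main path occurs.*

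For Algorithm 1 we have $\bar R=J$. Letting $T\to\infty$ and $\eta\to0$, and combining with Theorem 1, gives the main result.

**Theorem 2.** *For every $r>0$ and $\mu\ge1$, the worst-case ratio of Algorithm 1 is*
$$\rho_1(\mu)=\Big(1+\frac1r\Big)\Big(1+\frac1{\mu r}\Big).$$
*This value is approached by GEP instances with stationary investment costs, however ties are broken. In particular, $\rho_1(\mu)>1+1/r$ for every $\mu$.*

### 3.4 A single technology

With one technology, the algorithm cannot move from one project to another. If operating costs are convex, as they are in (2.2), the only possible error is to invest too early. This is the irreversibility effect of Henry (1974). The next theorem measures it, using the standard view of each unit of capacity as a separate stopping problem (Pindyck 1988).

**Theorem 3.** *Among instances with one technology and convex $Q_t$ that satisfy (A1) and (A2), the worst-case ratio of Algorithm 1 is exactly $1/(1-\gamma^\mu)$. This value is approached by GEP instances with stationary investment costs.*

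The same loss can occur even when generation costs are identical.

**Example 2.** Take the tree of Example 1 and two types of generator, with one unit of each available. The small unit has rating $1$ and stationary cost $1-\gamma^\mu+\eta$, where $0<\eta<\gamma^\mu$. The large unit has rating $2$ and stationary cost $1$. Generation is free and shortages are forbidden. Demand is $1$ at the root, $2$ at the alarm, and $0$ elsewhere.

A PA plan must build the large unit by period $\mu+1$. Starting with the small unit therefore costs at least $1+\eta$, so Algorithm 1 builds the large unit at the root and pays $1$. However, $v^{\rm MS}\le1-\gamma^\mu+\eta+\varepsilon\gamma^\mu$, which is below $1$ for small $\varepsilon$. This instance meets conditions (i)–(iii) of Theorem 5 in the July 2016 version of Zou et al. (2018). That optimality statement therefore needs a further hypothesis when unit sizes differ.

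## 4 An algorithm that re-solves less often

In the instance of Section 3.3, Algorithm 1 pays to start a new project in every period. Longer blocks spread this expense. On the other hand, the weights in $N^t_\mu$ give little control over costs near the end of the window. We therefore carry out each period of a plan with a probability proportional to its weight.

### 4.1 Algorithm description

Define
$$\lambda_j=1-\gamma^{\mu-j+1}\quad(1\le j\le\mu),\qquad \Lambda=\sum_{j=1}^\mu\lambda_j=\mu-\frac{1-\gamma^\mu}r,$$
and put $\lambda_j=0$ for $j>\mu$.

**Algorithm 2**

1. Set $t=1$. Draw $L$ with $\Pr(L=j)=\lambda_j/\Lambda$.
2. Solve the PA model at every node of level $t$, without reference to $L$. Adopt its decisions for periods $t,\dots,t+L-1$.
3. Replace $t$ by $t+L$. If $t>T$, stop. Otherwise draw a new independent $L$ with $\Pr(L\ge j)=\lambda_j/\lambda_1$ and return to step 2.

The draws are independent of the scenario. The output is a feasible multi-stage plan for every outcome of the draws.

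### 4.2 Performance of Algorithm 2

**Theorem 4.** *Under (A1) and (A2), the expected cost of Algorithm 2 is at most $(\mu v^{\rm MS}+I^{\rm MS}/r)/\Lambda$. Its worst-case ratio is exactly*
$$\rho_2(\mu)=\frac{\mu+1/r}{\Lambda}=\frac{\mu r+1}{\mu r-1+\gamma^\mu}.$$

Observe that $\rho_1(\mu)=(\mu+1/r)/(\mu\delta)$, and that $\Lambda>\mu\delta$ when $\mu\ge2$. Hence Algorithm 2 has a strictly better ratio for every $\mu\ge2$. The next result shows that long blocks are necessary for convergence.

**Theorem 5.** *Let $1\le\ell\le\mu$. Every re-solving rule whose blocks have length at most $\ell$ has worst-case ratio at least*
$$\Big(1+\frac1{\mu r}\Big)\Big(1+\frac1{\ell r}\Big),$$
*even on GEP instances with stationary investment costs.*

For $\mu r>1$, the best ratio of any re-solving rule thus lies between $1+2/(\mu r)$ and $1+2/(\mu r-1)$, and Algorithm 2 lies in this interval.

Theorem 5 concerns rules that follow PA plans. One can instead delete the tail and solve each block as a truncated problem, with the first block length uniform on $\{1,\dots,\mu\}$ and all later lengths equal to $\mu$. Each block then costs at most the corresponding $W(t,\ell)$, and (3.1) gives the ratio $1+1/(\mu r)$. This is the fixed-horizon argument of Lin et al. (2012) and Zhang et al. (2013). Theorem 5 shows that no re-solving rule matches it, so the tail is a liability in the worst case.

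The tail has other benefits. The remainder of one PA plan is feasible for the next PA model. Algorithms 1 and 2 therefore never cost more than the PA plan at the root, and they are exact on deterministic instances.

## 5 Numerical comparison

Table 1 evaluates the formulas at $r=8\%$, the rate used by Zou et al. (2018).

**Table 1: Worst-case ratios for $r=0.08$**

| $\mu$ | Algorithm 1, one technology | Algorithm 1 | Algorithm 2 | Lower bound for all re-solving rules |
|---|---|---|---|---|
| 2 | 7.01 | 97.9 | 66.9 | 52.6 |
| 10 | 1.86 | 30.4 | 6.84 | 5.06 |
| 50 | 1.02 | 16.9 | 1.65 | 1.56 |
| $\to\infty$ | 1 | 13.5 | 1 | 1 |

These values are far above the errors observed in their experiments. Since the ratios are exact, that good performance must depend on properties of the data beyond (A1) and (A2).

## 6 Concluding remarks

Under (A1) and (A2), re-solving turns the PA model, which has no finite ratio, into an approximation algorithm whose ratio depends only on $r$ and $\mu$. With one technology and convex operating costs, the error decays exponentially in $\mu$. With many technologies, re-solving in every period leaves a factor $1+1/r$ that no amount of adaptivity removes. Longer blocks of random length remove it.

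The instances of Section 3.3 use rare events, many sub-periods, node-dependent generation costs, and a number of technologies that grows with the horizon. Their costs also do not decay in present value. We have not determined the ratio for a fixed number of technologies greater than one, or for a fixed merit order. The best re-solving rule for a given finite $\mu$ also remains open.

## References

B. Basciftci, S. Ahmed, and N. Gebraeel. Adaptive two-stage stochastic programming with an analysis on capacity expansion planning problem. *Manufacturing & Service Operations Management*, 2024. arXiv:1906.03513.

N. Chen, J. Comden, Z. Liu, A. Gandhi, and A. Wierman. Using predictions in online optimization: Looking forward with an eye on the past. *Proceedings of ACM SIGMETRICS*, 2016.

L. Grüne. Analysis and design of unconstrained nonlinear MPC schemes for finite and infinite dimensional systems. *SIAM Journal on Control and Optimization*, 48(2):1206–1228, 2009.

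L. Grüne, J. Pannek, M. Seehafer, and K. Worthmann. Analysis of unconstrained nonlinear MPC schemes with time varying control horizon. *SIAM Journal on Control and Optimization*, 48(8):4938–4962, 2010.

C. Henry. Investment decisions under uncertainty: The "irreversibility effect". *American Economic Review*, 64(6):1006–1012, 1974.

O. Hernández-Lerma and J. B. Lasserre. Error bounds for rolling horizon policies in discrete-time Markov control processes. *IEEE Transactions on Automatic Control*, 35(10):1118–1124, 1990.

K. Huang and S. Ahmed. The value of multistage stochastic programming in capacity planning under uncertainty. *Operations Research*, 57(4):893–904, 2009.

M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew. Online algorithms for geographical load balancing. *International Green Computing Conference*, 2012.

Y. Lin, G. Goel, and A. Wierman. Online optimization with predictions and non-convex losses. *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 4(1), 2020.

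R. S. Pindyck. Irreversible investment, capacity choice, and the value of the firm. *American Economic Review*, 78(5):969–985, 1988.

M. Siddig, Y. Song, and A. Khademi. Rolling horizon policies in multistage stochastic programming. arXiv:2102.04874, 2021.

C. Wang, A. S. Estes, and J.-P. P. Richard. Balancing adaptability and predictability: K-revision multistage stochastic programming. arXiv:2601.12166, 2026.

L. Zhang, C. Wu, Z. Li, C. Guo, M. Chen, and F. C. M. Lau. Moving big data to the cloud: An online cost-minimizing approach. *IEEE Journal on Selected Areas in Communications*, 31(12):2710–2721, 2013.

J. Zou, S. Ahmed, and X. A. Sun. Partially adaptive stochastic optimization for electric power generation expansion planning. *INFORMS Journal on Computing*, 30(2):388–401, 2018. Numbering here follows the July 2016 manuscript.

## Supplement

We write $\vee$ for the componentwise maximum. By (A2), every nonnegative $\mathcal F_s$-measurable vector $x$ satisfies
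$$\mathbb E[a_{s'}^\top x]\le\gamma^{s'-s}\,\mathbb E[a_s^\top x],\qquad s'\ge s.\tag{S.1}$$

### Proof of Proposition 1

Write $P=P^t$ and $e=t+\ell-1$. Define $P'_s=Z_s$ for $s\le e$, and $P'_s=Z_e\vee P_s$ for $s>e$. This sequence is nondecreasing and lies in $\mathcal X$. It satisfies (2.3), because $Z_e$ is $\mathcal F_e$-measurable and $e\le t+\mu-1$.

For $s>e$, (A1) gives $Q_s(P'_s)\le Q_s(P_s)$. For $s>e+1$, we have $P'_s-P'_{s-1}\le P_s-P_{s-1}$. Since $Z_e\ge X_{t-1}$,
$$P'_{e+1}-P'_e\le P_{e+1}-X_{t-1}=(P_{e+1}-P_e)+(P_e-X_{t-1}).$$
After period $e$, the cost of $P'$ therefore exceeds that of $P$ by at most $a_{e+1}^\top(P_e-X_{t-1})$. The cost of $P$ is finite by (A1), and $P$ is optimal. Hence
$$\sum_{s=t}^ec^t_s\le\mathbb E\sum_{s=t}^e\big[a_s^\top(Z_s-Z_{s-1})+Q_s(Z_s)\big]+\mathbb E\big[a_{e+1}^\top(P_e-X_{t-1})\big].$$
Write $P_e-X_{t-1}=\sum_{s=t}^e(P_s-P_{s-1})$. By (S.1) and $Q_s\ge0$, the last term is at most $\sum_{s=t}^e\gamma^{e+1-s}c^t_s$. Subtracting this sum from both sides proves the claim. $\square$

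### Proof of Proposition 2

Apply Proposition 1 with $Z_s=X_{t-1}\vee Y_s$ for $s\ge t$. Then $Q_s(Z_s)\le Q_s(Y_s)$ and $Z_t-X_{t-1}\le Y_t$. Also $Z_s-Z_{s-1}\le Y_s-Y_{s-1}$ for $s>t$. By (S.1),
$$\mathbb E[a_t^\top Y_t]\le I_t+\sum_{s<t}\gamma^{t-s}I_s.$$
Together these give $N^t_\ell\le W(t,\ell)$.

On the left of (3.1), the term $C_s$ occurs $\min\{s,\mu\}$ times in the first sum and $(\mu-s)^+$ times in the second, so $\mu$ times in all. The additional coefficient of $I_s$ is at most $\sum_{k\ge1}\gamma^k=1/r$. $\square$

### Proof of Proposition 3

We use induction on $\ell$, for all $t$ at once. The case $\ell=0$ is trivial, and both sides vanish for $t>T$. Since $1-\gamma^{\ell-j}=\sum_{i=1}^{\ell-j}\delta\gamma^{i-1}$,
$$N^t_\ell=\sum_{i=1}^\ell\delta\gamma^{i-1}\Big(A_t+\sum_{j=1}^{\ell-i}c^t_{t+j}\Big).$$
The algorithm enters period $t+1$ with $X_t=P^t_t$. We may thus apply Proposition 1 at level $t+1$ with $Z=P^t$. This gives
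$$\sum_{j=1}^{\ell-i}c^t_{t+j}\ge N^{t+1}_{\ell-i}.$$
By the induction hypothesis,
$$N^t_\ell\ge\sum_{i=1}^\ell\delta\gamma^{i-1}\,\mathbb E\Big[\sum_{0\le j<1+B_{\ell-i}}A_{t+j}\Big].$$
The first success occurs at trial $i$ with probability $\delta\gamma^{i-1}$. Given this event, $B_\ell$ has the distribution of $1+B_{\ell-i}$. If there is no success, then $B_\ell=0$. So the right side equals
$$\mathbb E\Big[\sum_{0\le j<B_\ell}A_{t+j}\Big]=\sum_{j\ge0}\Pr(B_\ell>j)A_{t+j}.\qquad\square$$

### Proof of Theorem 1

Consider
$$\Sigma=\sum_{t=1}^TN^t_\mu+\delta\sum_{\ell=1}^{\mu-1}N^1_\ell .$$
Proposition 2 and $\delta\le1$ give $\Sigma\le\mu v^{\rm MS}+I^{\rm MS}/r$. Proposition 3 gives $\Sigma\ge\sum_{s=1}^T\omega_sA_s$, where
$$\omega_s=\sum_{j=0}^{s-1}\Pr(B_\mu>j)+\delta\sum_{\ell=1}^{\mu-1}\Pr(B_\ell\ge s).$$
The first sum is $\mathbb E\min\{B_\mu,s\}$. The second term is the expected number of successes, among $\mu$ trials, that are preceded by at least $s$ successes. It therefore equals $\mathbb E(B_\mu-s)^+$. Hence $\omega_s=\mathbb EB_\mu=\mu\delta$ for every $s$. Dividing by $\mu\delta$ proves the theorem. $\square$

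### Proof of Proposition 4

We consider only plans that meet all requirements. Let $H_s$ be the set installed at $m_s$, for $s=t,\dots,T$.

*Feasible sequences.* For $s\ge t+\mu$, both $m_s$ and the alarm at level $s$ descend from $m_{t+\mu-1}$. By (2.3) they have the same installed set. So the nondecreasing sequence $(H_s)$, which contains the inherited set, must satisfy two conditions:

- (a) For each $s$ in the window, some project is ready for $s$ in $H_s$.
- (b) For each $j=t,\dots,J$, project $j$ is complete in $H_{j+\mu}$.

Conversely, any such sequence extends to a PA plan that meets all requirements. Condition (b) covers the main path and the alarms in the tail. At an alarm inside the window, the plan can build everything.

*Cost along the main path.* Let $\Delta_j$ be the amount spent on project $j$ along $m_t,\dots,m_T$, less the constant $\beta_j/\delta$ if $j\ge t$. Minimizing the cost along the main path is the same as minimizing $\sum_j\Delta_j$. Let $S_j$ be the set of window periods $s$ such that project $j$ is ready for $s$ in $H_s$. We claim that
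$$\Delta_j\ge\beta_t|S_j|,\quad\text{with strict inequality if }j\ne t\text{ and }S_j\ne\emptyset.\tag{S.2}$$

*Case $j=0$.* Suppose that $S_0\ne\emptyset$, and let $k=\min S_0$. Nothing from project $0$ is inherited, and prices fall over time. By (3.3), the technologies with dates up to $k$ cost at least $1/\delta=1+1/r$. Each further $s\in S_0$ requires $(0,s)$, which costs at least $1$. As $|S_0|\le\mu$, we obtain
$$\Delta_0\ge|S_0|+1/r\ge\bar\beta|S_0|>\beta_t|S_0|.$$

*Case $1\le j<t$.* For each $s\in S_j$, technology $(j,s)$ is not inherited and is bought by period $s$. It costs at least $\beta_j>\beta_t$.

*Case $j\ge t$.* Nothing from project $j$ is inherited, and all of it is bought by period $j+\mu$. At the prices of that period it costs $\beta_j/\delta$, by (3.3). For $s\le j+\mu$ we have $a_s=a_{j+\mu}+\delta\sum_{s'=s}^{j+\mu-1}a_{s'}$. It follows that
$$\Delta_j=\sum_{s=t}^{j+\mu-1}\ \delta\sum_{(j,k)\in H_s}a_s(j,k).\tag{S.3}$$
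By (3.3), each $s\in S_j$ contributes at least $\beta_j$ to the outer sum. This proves (S.2) for $j=t$.

Suppose now that $j>t$ and $S_j\ne\emptyset$. Then $(j,j)\in H_{t+\mu}$. Period $t+\mu$ lies outside the window and appears in (S.3), where it contributes at least $\beta_j\gamma^{t+\mu-j}\ge\beta_j\gamma^\mu$. By (3.2),
$$\Delta_j\ge\beta_j(|S_j|+\gamma^\mu)\ge\beta_j\Big(1+\frac{\gamma^\mu}\mu\Big)|S_j|>\bar\beta|S_j|>\beta_t|S_j|.$$
In every case $\Delta_j\ge0$, which covers $S_j=\emptyset$. This proves (S.2).

By (a), the sets $S_j$ cover the window, so $\sum_j\Delta_j\ge\mu\beta_t$. This value is attained by building $(t,s)$ in period $s$ for each $s\in D_t$, and building each project $j>t$ entirely in period $j+\mu$.

Conversely, equality forces $S_j=\emptyset$ and $\Delta_j=0$ for all $j\ne t$. So nothing from another project is built in the window, and $S_t$ is the whole window. Equality in (S.3) for $j=t$ then forces $H_s$ to contain exactly those $(t,k)$ with $k\le s$, for each $s$ in the window. Every sequence of minimum cost thus has the asserted form.

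*Effect of the alarms.* The cost of every scenario lies in $[0,\Gamma]$. The conditional probability of leaving the main path is at most $T\varepsilon$. A plan's conditional expected cost is therefore within $T\varepsilon\Gamma$ of its cost along the main path. There are finitely many choices of $t$, inherited set and sequence $(H_s)$, and their costs do not depend on $\varepsilon$. Choose $\varepsilon$ so that $2T\varepsilon\Gamma$ is smaller than every positive difference between these costs. Then every optimal PA plan has minimum cost along the main path. $\square$

### Proof of Proposition 5

One multi-stage plan builds $(0,s)$ at $m_s$ and builds everything that remains at an alarm. Along the main path it costs $1/\delta+T-1=T+1/r$. Hence
$$v^{\rm MS}\le T+1/r+T\varepsilon\Gamma.$$

Now follow a re-solving rule along the main path. The hypothesis of Proposition 4 holds at the root. If it holds at $t\le J$ and the block has length $\ell\le\mu$, the rule builds $(t,t),\dots,(t,t+\ell-1)$. The hypothesis then holds again at $t+\ell$. The block costs
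$$\beta_t(1/\delta+\ell-1)=\beta_t(\ell+1/r).$$
The blocks that start in periods $1,\dots,J$ have total length at least $J$. The main path has probability at least $1-T\varepsilon$. So the rule has expected cost at least $(1-T\varepsilon)\beta_J(J+\bar R/r)$. Choosing $\beta_J$ close to $\bar\beta$, and then $\varepsilon$ small, proves the proposition. $\square$

### Proof of Theorem 3

*Decomposition into units.* For $i=1,\dots,u$, let $f_{s,i}=Q_s(i-1)-Q_s(i)\ge0$, with $f_{s,i}=\infty$ if $Q_s(i-1)=\infty$. By convexity, $f_{s,i}$ is nonincreasing in $i$. Moreover,
$$Q_s(X)=Q_s(u)+\sum_{i>X}f_{s,i}.$$
Let $\tau_i$ be the period in which a plan builds its $i$th unit, with $\tau_i=T+1$ if it never does. The cost of the plan is
$$\mathbb E\sum_sQ_s(u)+\sum_i\mathbb E\,g_i(1,\tau_i),\qquad\text{where}\quad g_i(t,\tau)=\sum_{s=t}^{\tau-1}f_{s,i}+a_\tau .$$

At a node of level $t$, call a time $\tau\in\{t,\dots,T+1\}$ *admissible* if $\{\tau\le s\}\in\mathcal F_{\min\{s,t+\mu-1\}}$ for all $s\ge t$. In an optimal PA plan, the time $\tau_i$ of each unit $i>X_{t-1}$ minimizes $\mathbb E_t\,g_i(t,\cdot)$ over admissible times.

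To see this, suppose that one $\tau_i$ could be replaced by a better admissible time. After the replacement, put $P'_s=X_{t-1}+\#\{i>X_{t-1}:\tau_i\le s\}$. This is a feasible PA plan with the same investment cost as the separate units. Since $f_{s,i}$ is nonincreasing in $i$, we have $\sum_{i>P'_s}f_{s,i}\le\sum_{i:\tau_i>s}f_{s,i}$. So $P'$ would be cheaper than the optimal plan, a contradiction.

*One unit.* Fix $i$ and omit it from the notation. Let $\tau$ and $\sigma$ be the periods in which Algorithm 1 and $Y$ build this unit. Let $V_t$ be the minimum of $\mathbb E_t\,g(t,\cdot)$ over admissible times, with $V_{T+1}=0$. We first show by backward induction that
$$\mathbb E_t\,g(t,\tau)\le V_t\le a_t\qquad\text{on }\{\tau\ge t\}.\tag{S.4}$$
The second inequality holds because building immediately is admissible. If the PA plan at $t$ builds immediately, all three terms are equal. Otherwise its planned time is also admissible at level $t+1$. Then $V_t\ge f_t+\mathbb E_tV_{t+1}$, and the induction hypothesis applies.

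On $\{\sigma=t<\tau\}$, (S.4) gives $\mathbb E_t\,g(t,\tau)\le a_t=g(t,\sigma)$.

On $\{\tau=t\le\sigma\}$ with $t\le T$, the time $\min\{\sigma,t+\mu\}$ is admissible. Hence
$$a_t=V_t\le\mathbb E_t\,g(t,\sigma)+\mathbb E_t\,a_{t+\mu}\le\mathbb E_t\,g(t,\sigma)+\gamma^\mu a_t .$$
Thus $g(t,\tau)=a_t\le\mathbb E_t\,g(t,\sigma)/(1-\gamma^\mu)$.

Before $\min\{\tau,\sigma\}$, the two times incur the same nonnegative costs. Conditioning on the node at which this minimum occurs gives
$$\mathbb E\,g(1,\tau)\le\frac{\mathbb E\,g(1,\sigma)}{1-\gamma^\mu}.$$
Summing over the units and using $Q_s(u)\ge0$ proves the upper bound.

*Tightness.* Use the tree and prices of Example 1, with unit rating, one-hour sub-periods and free generation. Let $0<\eta<\gamma^\mu$ and $q>1/\varepsilon$. Put demand $(1-\gamma^\mu+\eta)/q$ at the root, $1$ at the alarm, and $0$ elsewhere. A PA plan that does not build at the root pays $1-\gamma^\mu+\eta$ there and at least $\gamma^\mu$ later in expectation. So Algorithm 1 builds at the root and pays $1$. On the other hand, $v^{\rm MS}\le1-\gamma^\mu+\eta+\varepsilon\gamma^\mu$. Let $\eta,\varepsilon\to0$. $\square$

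### Proof of Theorem 4

Let $\pi_t$ be the probability that a block starts in period $t$, and let $L$ have the distribution in step 3. We claim that $\pi_t=\lambda_1/\Lambda$ for all $t\ge2$. Conditioning on the start of the preceding block and using induction,
$$\pi_t=\frac{\lambda_{t-1}}\Lambda+\sum_{s=2}^{t-1}\pi_s\Pr(L=t-s)=\frac{\lambda_{t-1}}\Lambda+\frac{\lambda_1}\Lambda\Big(1-\frac{\lambda_{t-1}}{\lambda_1}\Big)=\frac{\lambda_1}\Lambda .$$

Condition on earlier draws for which a block starts at $t\ge2$. The length of this block is independent of the plan $P^t$ and of the scenario. By Proposition 2, its expected cost is
$$\sum_{j=1}^\mu\frac{\lambda_j}{\lambda_1}\,c^t_{t+j-1}=\frac{N^t_\mu}{\lambda_1}\le\frac{W(t,\mu)}{\lambda_1}.$$

The first block reaches period $j\le\mu$ with probability
$$\frac1\Lambda\sum_{i=j}^\mu\lambda_i=\frac1\Lambda\sum_{\ell=j}^\mu(1-\gamma^{\ell-j+1}).$$
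Its expected cost is therefore $\Lambda^{-1}\sum_{\ell=1}^\mu N^1_\ell\le\Lambda^{-1}\sum_{\ell=1}^\mu W(1,\ell)$. Adding all blocks and using (3.1), the total expected cost is at most
$$\frac1\Lambda\Big(\sum_{\ell=1}^\mu W(1,\ell)+\sum_{t=2}^TW(t,\mu)\Big)\le\frac{\mu v^{\rm MS}+I^{\rm MS}/r}{\Lambda}.$$

For the lower bound, apply Proposition 5 with $\bar R=\sum_{t=1}^J\pi_t\ge J\lambda_1/\Lambda$. Let $T\to\infty$ and $\eta\to0$. Since $\Lambda+\lambda_1/r=\mu$, the worst-case ratio is at least
$$\Big(1+\frac1{\mu r}\Big)\Big(1+\frac{\lambda_1}{r\Lambda}\Big)=\frac{\mu+1/r}{\Lambda}.\qquad\square$$

### Proof of Theorem 5

At least $J/\ell$ blocks are needed to cover periods $1,\dots,J$, so $\bar R\ge J/\ell$. Apply Proposition 5 and let $T\to\infty$ and $\eta\to0$. $\square$
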